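\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}

\title{A Short Proof of the Sample Complexity of an Adversarial Attack on UCB-based Best-arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pendyala showed that the reward attack of Jun, Li, Ma and Zhu, run with a large enough margin, makes a target arm meet the stopping condition of a UCB best-arm identification policy in a number of rounds that does not depend on the means of the arms. This note gives a direct proof from the Chernoff bound, with no auxiliary lemmas. The attack can fail only if the running average of the target arm drops sharply within a short window, and the probability of this is bounded by a geometric series. For $K$ arms and stopping ratio $\alpha>1$, the proof gives the sharp bound of $\lceil 2(\alpha+1)(K-1)\rceil$ rounds and lowers the failure probability from $\delta$ to $\delta^4/108$. The target is also the arm returned, unless $K=2$ and $\alpha\le2$, where that conclusion is false in general.
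\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a learner repeatedly pulls one of $K$ arms and observes a random reward from that arm. In best-arm identification, the learner must eventually stop and name the arm with the largest mean. A standard policy pulls the arm with the largest upper confidence bound (UCB) and stops once one arm has received a large enough share of the pulls [3][4].

The learner's answer may decide which advertisement or treatment is adopted, so it matters how quickly an attacker who alters rewards can dictate that answer. Jun, Li, Ma and Zhu [1] designed an attack under which UCB pulls a chosen target arm in all but logarithmically many rounds. Pendyala [2] used their theorem to bound the time at which the target meets the stopping condition. The complete argument needs a confidence event for all arms and all rounds, monotonicity of the confidence radius, a logarithmic bound on pull counts, and an analysis of an implicit inequality for the stopping round.

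The proof below neither cites nor reproves these steps. The attacker places each non-target arm far below the target's running average, so that arm can come back soon only if this average drops. A drop is a difference of two averages of the same reward sequence. The unknown mean cancels, and the Chernoff bound applies directly.

Section 2 describes the attack. Section 3 gives the stopping condition and the result of [2]. Section 4 contains the proof, and Sections 5 and 6 give related work and conclusions.

\section{The attack on the UCB learner}

There are $K\ge2$ arms, and arm $K$ is the target. Each arm $i$ has its own i.i.d.\ sequence of rewards with mean $\mu_i$, and its $j$th pull reveals the $j$th term. The sequences are independent. Each reward $Z$ is $\sigma^2$-sub-Gaussian for a known $\sigma>0$, meaning that $\mathbb{E}e^{\lambda(Z-\mathbb{E}Z)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

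The only probabilistic tool is the Chernoff bound. For finitely many independent rewards $Z_j$, constants $c_j$ with $\sum_j c_j^2\le v$, and $x>0$,
\begin{equation}\label{chernoff}
\mathbb{P}\Big(\sum_j c_j(Z_j-\mathbb{E}Z_j)\ge x\Big)\le \exp\Big(-\frac{x^2}{2\sigma^2v}\Big).
\end{equation}
Indeed, Markov's inequality bounds the left side by $e^{-\lambda x+\lambda^2\sigma^2v/2}$, and one takes $\lambda=x/(\sigma^2v)$.

\medskip
\noindent\textbf{Notation:} The attacker has a confidence parameter $\delta\in(0,1)$ and a margin $\Delta_0>0$. Logarithms are natural.
\begin{align*}
N_i(t)&:=\text{number of pulls of arm $i$ in rounds $1,\dots,t$},\\
\hat\mu_i(t)&:=\text{average of the post-attack rewards of arm $i$ in those rounds},\\
\bar X_n&:=\text{average of the first $n$ terms of the reward sequence $X_1,X_2,\dots$ of arm $K$},\\
\beta(n)&:=\sqrt{\frac{2\sigma^2}{n}\log\frac{\pi^2Kn^2}{3\delta}},\qquad\qquad
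\Delta_i:=\max\{\mu_i-\mu_K,0\}\quad(1\le i<K).
\end{align*}

In round $t\le K$ the learner pulls arm $I_t=t$. For $t>K$ it pulls an arm with the largest UCB index [1][5],
\[
I_t\in\operatorname*{argmax}_i\Big\{\hat\mu_i(t-1)+3\sigma\sqrt{\frac{\log t}{N_i(t-1)}}\Big\},
\]
with ties broken arbitrarily. The second term of the index is the \emph{bonus}.

The attacker of [1] subtracts an amount $a_t$ from the reward of round $t$. If $t\le K$ or $I_t=K$, then $a_t=0$. Otherwise $a_t$ is the least nonnegative number for which the pulled arm $i=I_t$ satisfies
\begin{equation}\label{attack}
\hat\mu_i(t)\le\hat\mu_K(t-1)-2\beta(N_K(t-1))-\Delta_0.
\end{equation}
The target's rewards are never altered, so $\hat\mu_K(t)=\bar X_{N_K(t)}$.

\section{Best-arm identification with UCB}

Fix $\alpha>1$. The learner stops in the first round $t\ge K$ in which some arm $i$ satisfies
\begin{equation}\label{stop}
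N_i(t)\ge\alpha\sum_{j\ne i}N_j(t),
\end{equation}
and it returns that arm, which is necessarily the most pulled one. In [2] the ratio is written as $\alpha=((2+\beta)/\beta)^2$ for a constant $\beta>0$ unrelated to the function $\beta(n)$. These are exactly the values $\alpha>1$. To give \eqref{stop} a meaning in every round, let sampling and attacking continue after the learner has answered. Put
\[
A:=(\alpha+1)(K-1)>2,\qquad T:=\lceil 2A\rceil,\qquad\text{so that}\quad K\le T<3A.
\]

The main result of [2, Section 4] assumes $\delta\le1/2$ and $\Delta_0>3\sigma\sqrt A$. It says that, with probability at least $1-\delta$, arm $K$ satisfies \eqref{stop} in a round $t$ for which
\begin{equation}\label{old}
t-\frac{9\sigma^2A}{\Delta_0^2}\log t\ \ge\ 2A,
\end{equation}
and it concludes that the learner returns arm $K$.

\subsection{Limits set by the stopping condition}

Let the target always pay $0$, and let every other arm always pay $\sigma$. A non-target arm that has been pulled only once has not been attacked, so its index exceeds the target's. The target therefore gets its second pull only after all the other arms have had theirs. This example has two consequences.

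First, the target needs at least two pulls to satisfy \eqref{stop}, and by then the other arms have at least $2(K-1)$ pulls in total. So the target cannot satisfy \eqref{stop} in any round $t<2(\alpha+1)(K-1)=2A$.

Second, suppose that $\alpha(K-1)\le2$, which means $K=2$ and $\alpha\le2$. The learner does not stop in round $2$. It pulls arm $1$ in round $3$, stops, and returns arm $1$, whatever the margin. So the final conclusion of [2], about the arm returned, requires $\alpha(K-1)>2$.

\section{Sample complexity of selecting the target arm}

\noindent\textbf{Theorem 1:} \emph{Let $\Delta_0\ge3\sigma\sqrt A$. With probability at least $1-\delta^4/108$, all of the following hold.}
\begin{itemize}
\item[(a)] \emph{$N_i(t)\le\max\{2,\,t/A\}$ for every arm $i<K$ and every round $t$.}
\item[(b)] \emph{Arm $K$ satisfies \eqref{stop} in every round $t\ge2A$. In particular, the learner stops by round $T$.}
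\item[(c)] \emph{If $\alpha(K-1)>2$, the learner returns arm $K$.}
\end{itemize}

Every round satisfying \eqref{old} has $t\ge2A$, so Theorem 1 contains the result of [2], with the one necessary correction. By Section 3.1, the threshold in (b) cannot be lowered and the condition in (c) cannot be weakened.

In the proof, three quarters of the margin cover the bonus and the last quarter pays for a union bound.

\medskip
\noindent\textbf{Proof:} \emph{A failure of (a) forces a drop.} Suppose (a) first fails in round $t$, for arm $i$. Then $I_t=i$, and $k:=N_i(t-1)$ satisfies $k\ge2$ and $t<(k+1)A$. Let $s>K$ be the round of the previous pull of arm $i$. Since (a) held in round $s$, we have $k\le2+s/A$, and hence $t<s+3A$.

Because $\log t\le t/e\le 3t/8$ and $t/k<3A/2$, the bonus of arm $i$ in round $t$ is at most $3\sigma\sqrt{9A/16}\le\frac34\Delta_0$. Put $m=N_K(s-1)$ and $n=N_K(t-1)$. In round $t$ the index of arm $i$ is at least that of the target, which is at least $\bar X_n$. Together with \eqref{attack} in round $s$, this gives
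\[
\bar X_n\ \le\ \hat\mu_i(s)+\tfrac34\Delta_0\ \le\ \bar X_m-2\beta(m)-\tfrac14\Delta_0 .
\]
In particular $n\ne m$. Also $0\le n-m\le t-s<3A$. Thus
\begin{equation}\label{drop}
\bar X_m-\bar X_n\ge2\beta(m)+\tfrac14\Delta_0\qquad\text{for some integers } 1\le m<n<m+3A.
\end{equation}

\emph{A drop is unlikely.} For fixed $m<n$, the difference $\bar X_m-\bar X_n$ is a linear combination of $X_1,\dots,X_n$. Its coefficients sum to $0$, and their squares sum to $1/m-1/n\le1/m$. By \eqref{chernoff}, the inequality in \eqref{drop} holds for this pair with probability at most
\[
\exp\Big(-\frac{2m\beta(m)^2}{\sigma^2}-\frac{m\Delta_0^2}{32\sigma^2}\Big)
\ \le\ \Big(\frac{3\delta}{\pi^2Km^2}\Big)^4e^{-9mA/32}
\ \le\ \Big(\frac\delta6\Big)^4e^{-mA/4}.
\]
Each $m$ has fewer than $3A$ partners $n$. Using $e^x-1\ge x$, the probability that (a) fails is therefore at most
\[
3A\Big(\frac\delta6\Big)^4\sum_{m\ge1}e^{-mA/4}
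=\Big(\frac\delta6\Big)^4\frac{3A}{e^{A/4}-1}\le\frac{\delta^4}{108}.
\]

\emph{Counting.} Assume (a). For $t\ge2A$ the non-target arms have at most $(K-1)t/A=t/(\alpha+1)$ pulls in total, which gives (b). For $K\le t\le T<3A$, a non-target arm has at most two pulls, while the right side of \eqref{stop} is at least $\alpha(K-1)$. If $\alpha(K-1)>2$, no such arm can stop the learner, which gives (c). \hfill$\square$

\subsection{Attack cost}

The result of [2] is accompanied by a cost estimate quoted from [1]. It too follows from Theorem 1, because each arm is attacked at most once before the learner stops.

\medskip
\noindent\textbf{Corollary 1:} \emph{Let $\Delta_0\ge3\sigma\sqrt A$ and $b:=\sigma\sqrt{2\log(\pi^2KT^2/(3\delta))}$. With probability at least $1-\delta$, the conclusions of Theorem 1 hold and}
\[
\sum_{t\le T}a_t\le2\sum_{i<K}(\Delta_i+\Delta_0+4b).
\]

\noindent\textbf{Proof:} Let $Y_i$ be the average of the first two pre-attack rewards of arm $i$. For fixed $i<K$ and $m\le T$, inequality \eqref{chernoff} with $v=2$ gives
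\[
\mathbb{P}(Y_i-\bar X_m\ge\Delta_i+2b)\le e^{-b^2/\sigma^2}\le\frac{\delta}{2KT}.
\]
So with probability at least $1-\delta/2-\delta^4/108\ge1-\delta$, none of these events occurs and (a) holds. Up to round $T$, arm $i$ can then be attacked only at its second pull. If the target has $m$ pulls at that moment, \eqref{attack} shows that the attack costs
\[
2\max\{0,\ Y_i-\bar X_m+2\beta(m)+\Delta_0\}\le2(\Delta_i+\Delta_0+4b),
\]
since $\beta(m)\le b$ for $1\le m\le T$. \hfill$\square$

\medskip
The estimate quoted in [2] is $\hat O(\sum_{i<K}\Delta_i\log t+\sigma K\log t)$, where $\hat O$ hides $\log\log t$ factors. It is derived in [1] with $\delta$ and $\Delta_0/\sigma$ treated as constants. Under the same convention, Corollary 1 bounds the cost up to stopping by the smaller quantity $O(\sum_{i<K}\Delta_i+\sigma K\sqrt{\log T})$. The dependence on $\Delta_0$ cannot be removed, since in the example of Section 3.1 each non-target arm costs more than $2\Delta_0$.

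\section{Related work}

Stopping conditions that compare pull counts, as \eqref{stop} does, come from the fixed-confidence algorithms of Jamieson and Nowak [3] and of Jamieson, Malloy, Nowak and Bubeck [4]. The only earlier analysis I know of this stopping condition under the attack of [1] is Pendyala's [2]. It rests on three lemmas of [1]. The first keeps every pre-attack average within $\beta(N_i(t))$ of its mean in all rounds. The second shows that $\beta(n)$ decreases. The third combines them to give $N_i(t)\le\min\{N_K(t),\,2+9\sigma^2\Delta_0^{-2}\log t\}$ for $i<K$ and $t\ge2K$. Pendyala derives \eqref{old} from this bound, differentiates its left side to obtain the condition on $\Delta_0$, and argues separately for the validity of the stopping condition.

Two ideas in Section 4 are borrowed. Comparing the indices at one pull of an arm with the attack inequality at its previous pull is from [1], and the count that gives (b) is from [2]. The new step is to bound $\bar X_m-\bar X_n$ directly, at the first violation of the linear bound (a). This bound is all that the stopping condition needs, and it confines $n$ to a window of length $3A$ after $m$. As a result, the proof of Theorem 1 needs no confidence interval for any mean and nothing about the non-target rewards. Of the radius it uses only $\beta(m)\ge\sigma\sqrt{2\log(6/\delta)/m}$. It does rely on the margin hypothesis of [2], whereas the pull-count lemma of [1] also covers smaller margins. The threshold $2A$ could also be obtained from that lemma by rounding down, with failure probability $\delta$.

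It is known that a large margin keeps non-target pulls rare. This is noted in [1] for a known horizon. Zuo [6] lets the margin grow with the number of pulls to obtain a nearly optimal attack cost, using the confidence event and the monotonicity lemma of [1]. Zeng, He, Hoffmann, Wang and Zuo [7, Lemma 4.1] show that an arm satisfying \eqref{attack} is, with high probability, not pulled again before round $\exp(N_i(t)\Delta_0^2/(9\sigma^2))$. None of these results is used here.

\section{Conclusion}

The sample complexity bound of [2] follows from one comparison of indices, one Chernoff bound summed over short windows, and a count. With the same attack and the same margin, the target meets the stopping condition by round $\lceil2(\alpha+1)(K-1)\rceil$ with probability at least $1-\delta^4/108$. This number of rounds is best possible, and it depends on neither the means nor $\sigma$. On the same event the learner returns the target whenever $\alpha(K-1)>2$, which is exactly the range in which this can be guaranteed.

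\section{References}
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

[1] K.-S. Jun, L. Li, Y. Ma and X. Zhu. Adversarial attacks on stochastic bandits. Advances in Neural Information Processing Systems, 2018. arXiv:1810.12188.

[2] V. Pendyala. Sample complexity of an adversarial attack on UCB-based best-arm identification policy. arXiv:2209.05692, 2022.

[3] K. Jamieson and R. Nowak. Best-arm identification algorithms for multi-armed bandits in the fixed confidence setting. 48th Annual Conference on Information Sciences and Systems, 2014.

[4] K. Jamieson, M. Malloy, R. Nowak and S. Bubeck. lil'UCB: An optimal exploration algorithm for multi-armed bandits. Conference on Learning Theory, 2014.

[5] S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. Foundations and Trends in Machine Learning 5(1):1--122, 2012.

[6] S. Zuo. Near optimal adversarial attacks on stochastic bandits and defenses with smoothed responses. International Conference on Artificial Intelligence and Statistics, 2024. arXiv:2008.09312.

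[7] Q. Zeng, E. He, R. Hoffmann, X. Wang and J. Zuo. Practical adversarial attacks on stochastic bandits via fake data injection. arXiv:2505.21938.

\end{document}
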